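# Optimal recovery of one anyon pair determines the phase of the noisy toric code

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal threshold of a quantum code allows every recovery channel, and it can be located by asking what the environment learns. Mixed-state phases allow only local recovery. We give a necessary and sufficient test of the same kind for local recovery of the toric code. The noise acts independently and identically on each qubit and must be invertible as a linear map. It may be non-Pauli and of any strength. Encode a qubit in the presence or absence of an anyon pair, keep a core around each anyon noiseless, and erase everything outside a surrounding rectangle. Take the separation to infinity, and then the core size. We prove that the toric code is locally recoverable if and only if optimal recovery of this qubit succeeds for the given noise and all nearby noise. In that case the toric code is recovered by a constant-depth circuit, one round of syndrome measurement and a near-linear-time classical decoder, all assumed ideal. For amplitude damping and depolarising noise, the mixed-state phase transition is therefore exactly the optimal threshold of the anyon-pair qubit. We do not prove that it equals the optimal threshold of the qubits stored in the cycles of the torus.

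***Introduction —*** A threshold depends on what the recovery is allowed to do. Kim [1] studied the most generous choice, in which any quantum channel may be applied. He showed that this threshold is detected exactly by the mutual trace distance between a reference and the environment. At the other extreme, a noisy code belongs to the same phase of matter as the clean code when a short-range circuit undoes the noise [2, 3]. Ref. [1] closes by asking whether features of optimal recovery can be made practical, and whether local recovery also has a necessary and sufficient information-theoretic diagnostic.

The difficulty is visible for the toric code [4] under amplitude damping. The Petz map corrects one type of error coherently, using the inverse square root of a many-body operator [1]. There is no classical error chain to infer, and no evident way to extract a shallow circuit from such a map.

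Known results approach local recoverability from one side at a time. A finite Markov length along an entire path from the clean state is sufficient [5, 6]. Finite Markov length and local decoders have been established at weak noise [7, 8]. Kim and McGinley [9] bound the information held by the environment, and obtain thickened string operators and recoverability for arbitrary noise below an explicit strength. In the other direction, local recovery preserves logical information [3] and forces an open-string fidelity to decay [6]. There is also evidence that, in some models, information survives globally where local recovery fails [6, 10].

In this work we give a single condition that is both necessary and sufficient, for the toric code under invertible single-qubit noise. Far from the anyons, the environment must be unable to tell whether a distant pair is present, and this must remain true under small changes of the noise. The condition is measured by the mutual trace distance of Ref. [1], evaluated for a one-qubit code. It involves no Markov length and no weak-noise assumption. From it we construct a recovery whose quantum part has constant depth.

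The main new step is that a region of any fixed size can be made almost noiseless by a local channel, at the price of slightly more noise around it. This holds at every noise strength. We first state the results and explain the construction. Complete proofs are in the Supplemental Material (SM).

***Local recovery and the anyon-pair code —*** The toric code on an $L\times L$ torus has $N=2L^2$ qubits at the edge midpoints. Its star and plaquette stabilisers, called *checks*, sit at vertices and face centres. A violated check is a *defect*. Distances are in the maximum norm, and $\Lambda(z,t)$ is the square of points within distance $t$ of $z$. Code states may be entangled with a reference. For a qubit channel $\mathcal E$, we write $\mathcal E_X$ for its action on every qubit of a region $X$.

**Definition 1** (Range and local recoverability). Consider a circuit acting on the qubits and on ancillas attached to the sites, which start in $|0\rangle$ and are discarded at the end. It has *range* $\ell$ if the backward light cone of each output qubit stays within distance $\ell$. Commuting gates may share a layer, in which the cone grows only by the gates that touch it. We call $\mathcal E$ *locally recoverable* if there are channels $\mathcal R_L$ of range $o(L)$ with $\|\mathcal R_L\mathcal E^{\otimes N}\rho-\rho\|_1\to0$ uniformly over code states.

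For unrestricted recovery, let $F^{\rm opt}_{\rm e}$ be the optimal entanglement fidelity. Let $T'_{R:E}=\frac12\|\rho'_{RE}-\rho'_R\otimes\rho'_E\|_1$ be the mutual trace distance between reference and environment after the noise.

**Theorem** (Theorem 1 of Ref. [1]).
$$1-T'_{R:E}\le F^{\rm opt}_{\rm e}\le\sqrt{1-\tfrac14(T'_{R:E})^2}.\tag{1}$$

We apply this to the following code.

**Definition 2** (Anyon-pair code). Let $x,y$ be two vertices, or two face centres, at distance $r$ along a horizontal or vertical line. Let $S$ be the straight Pauli string creating defects at $x$ and $y$. For a pure code state $\psi$ on a large torus, set
$$|\bar0\rangle=|\psi\rangle,\qquad|\bar1\rangle=S|\psi\rangle.$$
Choose coordinates with $x=(0,0)$ and $y=(r,0)$. For an integer $w\le r/4$, the *cores* are $\Lambda(x,w)$ and $\Lambda(y,w)$, and the *window* is
$$W=[-w,r+w]\times[-r/4,r/4].$$
The cores are noiseless, the other qubits of $W$ undergo $\mathcal E$, and all qubits outside $W$ are handed to the environment.

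Let $\sigma_0,\sigma_1$ be the environment's states for the two codewords. The check at $x$ lies in a core and distinguishes the codewords, so $\rho'_{RE}=\frac12\sum_k|k\rangle\langle k|\otimes\sigma_k$. Hence
$$T'_{R:E}=\tfrac14\|\sigma_0-\sigma_1\|_1.\tag{2}$$
By local indistinguishability, this number does not depend on $\psi$ or on the torus.

**Definition 3** (Order parameter). Let $T_{w,r}(\mathcal E)$ be the largest value of Eq. (2) over the two anyon types and the two orientations, and set
$$\Theta(\mathcal E)=\lim_{w\to\infty}\ \limsup_{r\to\infty}\ T_{w,r}(\mathcal E).\tag{3}$$

The outer limit exists because $T_{w,r}$ is non-increasing in $w$, by data processing. By Eq. (1), $\Theta=0$ exactly when optimal recovery of the pair code succeeds in the same limit. That recovery may be any channel on the whole of $W$.

**Definition 4** (Strictly noisier). A channel $\mathcal E'$ is *strictly noisier* than $\mathcal E$ if $\mathcal E'=\mathcal D\mathcal E$ for a qubit channel $\mathcal D$ whose complementary channel is injective.

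Equivalently, the products $K_i^\dagger K_j$ of Kraus operators of $\mathcal D$ span all $2\times2$ matrices. Amplitude damping and depolarising noise of any nonzero strength qualify.

***Equivalence of optimal and local recovery —*** Our main result is the following.

**Theorem 1** (Criterion for local recovery). *There is an absolute constant $\epsilon_0>0$ such that the following are equivalent for every qubit channel $\mathcal E$ that is invertible as a linear map.*

*(i) $\Theta(\mathcal E')<\epsilon_0$ for some $\mathcal E'$ strictly noisier than $\mathcal E$.*

*(ii) $\Theta$ vanishes on a neighbourhood of $\mathcal E$ in the set of qubit channels.*

*(iii) For one size $L\ge1000$ and one code state $\rho$, some channel of range $L/100$ returns $\mathcal E^{\otimes N}\rho$ to the code space with probability at least $1-\epsilon_0$.*

*(iv) $\mathcal E$ is locally recoverable.*

*(v) There are $c,\delta,\ell_*>0$ such that, whenever $\ell_*\le\ell\le L/200$, one recovery $\mathcal R$ of range $\ell$ satisfies*
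$$\Big\|\mathcal R\Big(\bigotimes_i\mathcal E_i\Big)\rho-\rho\Big\|_1\le384\,L\,e^{-c\ell^\alpha},\qquad\alpha=\frac{\ln2}{\ln20},\tag{4}$$
*for all code states $\rho$ and all qubit channels with $\|\mathcal E_i-\mathcal E\|_\diamond\le\delta$. It consists of a geometrically local circuit of depth independent of $L$ and $\ell$, one measurement of the checks, and a Pauli correction computed in time $L^2\,\mathrm{poly}(\ell)$.*

*Proof.* We prove (i)⇒(v) in SM Sec. IV and (iii)⇒(ii) in SM Sec. V. With $\ell=(\ln L)^5$, the bound (4) decays faster than any power of $L$, so (v)⇒(iv). The implication (iv)⇒(iii) is immediate. Following $\mathcal E$ by weak depolarising noise gives (ii)⇒(i). ∎

Invertibility excludes no useful channel, since a non-invertible qubit channel is entanglement breaking [11]. The equivalence of (iii) and (v) shows that the phase is the same whether one allows polylogarithmic range or range $L/100$. The tolerance $\delta$ shows that the recovery needs to know the noise only to a fixed precision.

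**Corollary 1** (The phase transition is an optimal threshold). *Let $\mathcal E^{(p)}$, $0\le p<1$, be a continuous family of invertible qubit channels that starts at the identity and becomes strictly noisier as $p$ increases. Amplitude damping and depolarising noise are examples. Let*
$$p^{\rm pair}_{\rm th}=\sup\{p:\Theta(\mathcal E^{(p)})=0\}$$
*be the optimal threshold of the pair code. Then $\mathcal E^{(p)}$ is locally recoverable exactly when $p<p^{\rm pair}_{\rm th}$, and (v) holds at every such $p$. Moreover, $\Theta=0$ below this threshold and $\Theta\ge\epsilon_0$ above it.*

*Proof.* If $\Theta(\mathcal E^{(p')})<\epsilon_0$, then (i), and hence (ii) and (v), hold for all $p<p'$. Conversely, if $\mathcal E^{(p)}$ is locally recoverable, then (ii) and continuity give $\Theta(\mathcal E^{(p')})=0$ for some $p'>p$. All the claims follow from these two statements. ∎

Thus an unrestricted threshold, class (A) in the list of Ref. [1], is reached for the toric code with local quantum operations (B), efficient classical processing (D) and polylogarithmic total range (the quasi-local version of (E)).

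***Noiseless islands and the structure of the recovery —*** The pair code has noiseless cores, while the system to be recovered has none. The next result closes this gap.

**Theorem 2** (Noiseless islands). *Let $\mathcal E$ be invertible and let $\mathcal E'$ be strictly noisier. For every square $D$ and every $\epsilon>0$, there are a concentric square $\Lambda\supset D$ and a channel $\mathcal N$ on $\Lambda$, both independent of $L$, such that*
$$\big\|\mathcal N\mathcal E_\Lambda\,\rho-\mathcal E'_{\Lambda\setminus D}\,\rho\big\|_1\le\epsilon\tag{5}$$
*for every state $\rho$ whose marginal on $\Lambda$ is that of the toric code on a large torus.*

The channel $\mathcal N$ discards $D$ and regenerates it from its surroundings. It need not identify the errors that occurred there, which is why it can exist even above threshold.

The proof, in SM Sec. II, starts from the area law. A square of side $M$ shares only $O(M)$ mutual information with its exterior, but it contains of order $M^2$ disjoint copies of $D$. If we degrade these copies one at a time, some step loses almost no information. Injectivity turns this small loss into an approximate Markov property for a noiseless copy of $D$. Related comparisons of boundary and volume are used for classical inference on amenable graphs [12].

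The recovery in Theorem 1 then has three stages.

1. Create noiseless islands on a coarse lattice and on its dual. Their size is fixed before their spacing, so the operations do not overlap.
2. Since the environment cannot see anyon pairs, Uhlmann's theorem gives unitaries on the noisy qubits that act as strings between neighbouring islands. Use them to transfer the state to fresh qubits.
3. Measure the checks of the fresh qubits and remove the sparse remaining defects.

Giving up a little of a parameter to obtain a finite-size criterion follows the strategy of Grimmett and Marstrand in percolation [13]. String operators are obtained from the ignorance of the environment in Ref. [9]. The last stage is a clustering decoder of the type in Refs. [8, 14].

For the converse, we pull strings back through a dilated recovery, as in Ref. [15], and reduce them to their endpoint charges, as in the obstruction of Ref. [6]. Here the range of the recovery must shrink towards the endpoints, so that the cores stay bounded as the separation grows.

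***Discussion and Outlook —*** Let $p^{\rm opt}_{\rm th}$ be the optimal threshold for the two qubits stored in the cycles of the torus. Corollary 1 implies $p^{\rm pair}_{\rm th}\le p^{\rm opt}_{\rm th}$. We have not proved equality. For the families in the corollary, the question of whether local recovery attains $p^{\rm opt}_{\rm th}$ is now a comparison between two mutual trace distances, with no circuits left in it.

The depth in Theorem 1 depends on the noise, our estimates for it are very large, and the recovery operations are assumed perfect. Theorem 1 applies to each bit-flip channel with $p<1/2$. Corollary 1 does not cover that family, because additional bit flips do not satisfy Definition 4.

It would be interesting to know whether the window can be removed from Definition 2. Non-Abelian codes are another natural target, since the proof of Theorem 2 uses only translation invariance and an area law.

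## References

[1] S. W. P. Kim, Optimal recovery for quantum error correction, arXiv:2603.06520.

[2] A. Coser and D. Pérez-García, Quantum **3**, 174 (2019).

[3] S. Sang, Y. Zou and T. H. Hsieh, Phys. Rev. X **14**, 031044 (2024).

[4] A. Yu. Kitaev, Ann. Phys. **303**, 2 (2003).

[5] S. Sang and T. H. Hsieh, Phys. Rev. Lett. **134**, 070403 (2025).

[6] A.-R. Negari, S. Sahu, J. Behrends, B. Béri and T. H. Hsieh, Long-range entangled criticality from coherent errors, arXiv:2611.03811.

[7] T.-H. Yang, A. D. Kim, A. Vijay and J. Y. Lee, Stability of quantum LDPC states under local Pauli noise, arXiv:2610.22357.

[8] T. Rakovszky, S. Gopalakrishnan and C. von Keyserlingk, Dressed higher-form symmetries in mixed state quantum matter, arXiv:2611.19442.

[9] S. W. P. Kim and M. McGinley, Mixed-state topological order and error-correction thresholds in non-Abelian codes: rigorous results, arXiv:2607.21706.

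[10] A.-R. Negari, S. Sahu, J. Behrends, B. Béri and T. H. Hsieh, Critical non-equilibrium phases from noisy topological memories, arXiv:2601.10792.

[11] M. B. Ruskai, Rev. Math. Phys. **15**, 643 (2003).

[12] A. El Alaoui and A. Montanari, Probab. Theory Relat. Fields **181**, 815 (2021).

[13] G. R. Grimmett and J. M. Marstrand, Proc. R. Soc. Lond. A **430**, 439 (1990).

[14] S. Bravyi and J. Haah, Phys. Rev. Lett. **111**, 200501 (2013).

[15] L. A. Lessa, S. Sang, T.-C. Lu, T. H. Hsieh and C. Wang, Higher-form anomaly and long-range entanglement of mixed states, arXiv:2503.12792.

[16] O. Fawzi and R. Renner, Commun. Math. Phys. **340**, 575 (2015).

[17] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[18] J. Watrous, *The Theory of Quantum Information* (Cambridge University Press, 2018).

---

# Supplemental Material

## I. PRELIMINARIES

Call a rectangle *small* if its sides are at most $L/2$. We use three standard properties of the toric code.

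**(F1)** A Pauli operator that is supported in a small rectangle $X$ and commutes with all checks is a collection of contractible loops. Up to a phase, it is therefore a product of checks within distance 1 of $X$. Every other Pauli operator on $X$ anticommutes with one of those checks. Hence all states satisfying those checks have the same marginal $\rho_X$, independently of $L$. For a square of side $M$, counting qubits and independent checks shows that $\rho_X$ has entropy $O(M)$.

**(F2)** Let $X$ lie in a small rectangle, and let $Y$ be at distance greater than 1 from $X$. Then every code state is a product across $X$ and $Y$. Indeed, a Pauli operator on $X$ either acts as a scalar on the code space or anticommutes with a check that misses $Y$. The product form persists if a Pauli operator is applied to the state.

**(F3)** Erasure of a small rectangle is exactly correctable. This follows from (F1) and the Knill–Laflamme conditions.

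All systems are finite-dimensional and entropies are in nats. Besides Uhlmann's theorem, the Fuchs–van de Graaf inequalities and the gentle measurement lemma [18], we use the following.

**Theorem** (Fawzi–Renner [16]). *For every $\rho_{ABC}$ there is a channel $\mathcal P$ from $B$ to $BC$ with $\|\mathcal P\rho_{AB}-\rho_{ABC}\|_1\le2\sqrt{I(A:C|B)}$.*

**Theorem** (Alicki–Fannes [17]). *The conditional entropy $S(A|B)$ is uniformly continuous in trace norm, with a modulus that depends only on $\dim A$.*

For a pure state on $ABCD$, equality of complementary entropies gives
$$I(A:B|C)=I(A:B|D).\tag{S1}$$

## II. PROOF OF THEOREM 2: NOISELESS ISLANDS

**Lemma 1.** *Let $\mathcal M$ be an injective channel from $X$ to $X'$. For every $\epsilon>0$ there is $\kappa>0$, depending only on $\mathcal M$ and $\epsilon$, such that every state $\rho_{OXY}$ obeys*
$$I(O:X'|Y)_{\mathcal M\rho}\le\kappa\quad\Longrightarrow\quad I(O:X|Y)_\rho\le\epsilon.$$

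*Proof.* The Fawzi–Renner theorem gives a channel $\mathcal P$ from $Y$ to $YO$ with
$$\|\mathcal P\mathcal M\rho_{XY}-\mathcal M\rho_{OXY}\|_1\le2\sqrt\kappa.$$
Let $\mathcal L$ be a linear left inverse of $\mathcal M$. It commutes with $\mathcal P$, because the two act on different systems. Thus $\tau=\mathcal P\rho_{XY}$ satisfies $\|\tau-\rho_{OXY}\|_1\le2\|\mathcal L\|_\diamond\sqrt\kappa$.

Data processing gives $S(X|Y)_\rho\le S(X|YO)_\tau$. Therefore
$$I(O:X|Y)_\rho\le S(X|YO)_\tau-S(X|YO)_\rho.$$
By the Alicki–Fannes theorem, this tends to zero with $\kappa$, uniformly in $O$, $Y$ and $\rho$. ∎

*Proof of Theorem 2.* Write $\mathcal E'=\mathcal D\mathcal E$. Take a square $Q$ of side $M$ and purify $\rho_Q$ by a system $O$. By (F1), $I(O:Q)$ is at most a constant times $M$. The square contains disjoint lattice translates $D_1,\dots,D_n$ of $D$, with $n$ of order $M^2$.

Apply $\mathcal E$ to all of $Q$, and then apply $\mathcal D$ to $D_1,D_2,\dots$ in turn. The mutual information with $O$ is non-negative and never increases. Some step $j$ therefore lowers it by at most $\kappa_M$, where $\kappa_M\to0$ as $M\to\infty$. Translate $Q$ so that $D_j=D$.

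Just before step $j$, the dilated state is pure on $O\,D'B\,E$. Here $D'$ and $B$ are the noisy qubits of $D$ and of $Q\setminus D$, and $E$ contains all environments so far. Step $j$ is an isometry from $D'$ to an output $D''$ and a new environment $E_D$. By the chain rule and Eq. (S1),
$$\kappa_M\ge I(O:BD')-I(O:BD'')=I(O:E_D|BD'')=I(O:E_D|E).$$

The channel from $D'$ to $E_D$ is a tensor power of the complement of $\mathcal D$. It is injective and does not depend on $M$. Lemma 1 gives $I(O:D'|E)\to0$, and Eq. (S1) then gives $I(O:D'|B)\to0$.

Let $\omega_{ODB}$ be the state obtained by the same operations before step $j$, but with the noise on $D$ omitted. The state on $OD'B$ is $\mathcal E_D\omega$. Since $\mathcal E_D$ is injective, a second use of Lemma 1 gives $I(O:D|B)_\omega\to0$. For large $M$, the Fawzi–Renner theorem therefore provides a channel $\mathcal P$ from $B$ to $BD$ with $\|\mathcal P\omega_{OB}-\omega_{ODB}\|_1\le\epsilon$.

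Let $\Lambda$ be a square concentric with $D$ that contains $Q$. Define $\mathcal N$ by four steps:

1. Apply $\mathcal D$ to $D_1,\dots,D_{j-1}$.
2. Discard $D'$.
3. Apply $\mathcal P$.
4. Apply $\mathcal D$ to the qubits of $\Lambda\setminus D$ not treated in step 1.

After step 2 the state is $\omega_{OB}$, so after step 3 it is within $\epsilon$ of $\omega_{ODB}$. Every extension of $\rho_Q$ is obtained from its purification by a channel on $O$, so the same bound holds for every extension. Step 4 then gives Eq. (5). ∎

## III. CLEANING SPARSE DEFECTS

The errors left by our circuit need not be stochastic Pauli errors. We therefore analyse the decoder using only the statistics of measured checks.

Call a channel $\Phi$ on the lattice *$(\ell,\epsilon)$-good* if it has range $\ell$ and, for every code state and every $z$, its output has a defect in $\Lambda(z,\ell)$ with probability at most $\epsilon$.

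Define a cleaning step $\mathcal K_\ell$ as follows. Measure all checks. Call a nonempty set of defects an *isolated cluster* if its diameter is at most $4\ell$ and its distance from all other defects exceeds $4\ell$. Distinct isolated clusters are disjoint. If such a cluster has an even number of defects of each type, remove it by a fixed Pauli operator inside its bounding rectangle. Both the correction on a qubit and the fate of a defect depend only on outcomes within distance $8\ell$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for $10\le\ell\le L/200$, if $\Phi$ is $(\ell,\epsilon)$-good then $\mathcal K_\ell\Phi$ is $(20\ell,C_0\epsilon^2)$-good.*

*Proof.* The range is at most $9\ell+1$. Cover $\Lambda(z,33\ell)$ by a bounded number of tiles of side $\ell/2$. Suppose that a defect $u\in\Lambda(z,20\ell)$ survives, and let $t$ be the centre of its tile. Consider the defects in $\Lambda(u,13\ell)$ before cleaning. There are two cases.

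- Two of them are more than $4\ell$ apart. Then two tiles more than $3\ell$ apart both contain defects.
- They have diameter at most $4\ell$. Then they form an isolated cluster, which must be odd in one type. The product of the checks of that type in $\Lambda(t,6\ell)$ equals $-1$, and so does the product in $\Lambda(t,12\ell)$. Each product is a loop supported along the boundary of its square.

In both cases two events occur whose projectors have supports at least $3\ell-1$ apart. Their backward light cones lie in a small rectangle and are more than 1 apart. The ancillas start in a product state, so (F2) makes the two events independent.

Each event requires a defect in a square of half-side at most $12\ell$, so it has probability at most $144\epsilon$. A union bound over tiles and types finishes the proof. ∎

Set
$$\epsilon_*=\frac1{2C_0},\qquad\ell_k=20^k\ell_0,\qquad\zeta_k=2^{-2^k}.$$
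If $\ell_0\ge10$ and $\Phi$ is $(\ell_0,\epsilon_*)$-good, then by induction
$$\Phi_k:=\mathcal K_{\ell_{k-1}}\cdots\mathcal K_{\ell_0}\Phi\quad\text{is }(\ell_k,\zeta_k)\text{-good whenever }\ell_k\le L/200.\tag{S2}$$

Only the first measurement is needed, since it determines all later outcomes. Let $s_k$ be the set of defects remaining after $k$ steps, and let $c_k(i)$ be the accumulated Pauli correction on qubit $i$, up to phase. Then:

**(P1)** $c_k(i)$ depends only on outcomes within distance $\sum_{j<k}8\ell_j<\ell_k/2$ of $i$.

**(P2)** $c_{k+1}(i)=c_k(i)$ unless $s_k$ has a defect within distance $4\ell_k$ of $i$.

Equation (S2) returns the state to the code space. The next lemma will let us identify which code state is obtained.

**Lemma 3.** *Let $\Phi,\Phi'$ be $(\ell_0,\epsilon_*)$-good, with $\ell_0\ge10$, and let $\rho$ be a code state. Suppose that $\Phi\rho$ and $\Phi'\rho$ agree, including the reference, outside a square of side $L/3$. If $\ell_k\le L/200$, then*
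$$\|\Phi_k\rho-\Phi'_k\rho\|_1\le8L\sqrt{\zeta_k}.$$

*Proof.* The cleaned outputs agree outside the concentric square of side $L/2$. By Eq. (S2), each has weight at most $L^2\zeta_k$ outside the code space. By gentle measurement, each is within $2L\sqrt{\zeta_k}$ of a code state in trace norm. Erasing the square and applying the correction from (F3) therefore changes each output by at most $4L\sqrt{\zeta_k}$. This operation sends the two outputs to the same state. ∎

## IV. PROOF OF THEOREM 1: FROM OPTIMAL TO LOCAL RECOVERY

We prove (i)⇒(v). The absolute constant $\epsilon_0$ is fixed in Sec. IV D.

Let $\mathcal E'=\mathcal D\mathcal E$ be as in (i). Choose $w\ge3$ and $r_0$ such that $T_{w,r}(\mathcal E')\le\epsilon_0$ for all $r\ge r_0$. Apply Theorem 2 with accuracy $\epsilon_0$ to $D=\Lambda(h,3w)$, both for a vertex $h$ and for a face centre $h$. Let $M$ bound the sides of the two resulting squares. Fix an integer $b\ge100(M+w)+2r_0$.

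### A. The coarse lattice

For large $L$, write $L$ as a sum of $n$ integers equal to $b$ or $b+1$. Use these as the spacings of a coarse grid in both directions. Draw dual grid lines at half-integer coordinates within $1/2$ of the midlines.

The stars at coarse vertices and the plaquettes at dual coarse vertices are called *holes*. The *island* of a hole $h$ is $\Lambda(h,3w)$. The squares supplied by Theorem 2 around different holes are disjoint.

Let $\mathcal H$ be the space where all checks other than the holes are satisfied. It contains the code space. These $2L^2-2n^2$ checks are independent, so $\dim\mathcal H=2^{2n^2}$.

For each of the $2n^2$ coarse edges $\lambda$, let $Z_\lambda$ be the $Z$ string along it, and let $X_\lambda$ be the $X$ string along the dual coarse edge crossing it. These operators preserve $\mathcal H$ and obey the Pauli relations of independent qubits. They therefore identify $\mathcal H$ with $2n^2$ qubits.

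### B. Strings on the noisy system

Let $V$ be a product of on-site dilations of $\mathcal E'$ on all qubits outside the islands. We claim that there are unitaries $\hat Z_\lambda$, acting only on system qubits near $\lambda$, such that
$$\|(\hat Z_\lambda V-VZ_\lambda)\phi\|\le2\sqrt{\epsilon_0}\,\|\phi\|\tag{S3}$$
for every vector $\phi$ in $\mathcal H$ tensored with any other system. The same holds for $X_\lambda$, with the same proof.

Remove a piece of length $2w$ from each end of the string. The middle part $S$ has length $r\ge\max(r_0,4w)$ and defines a pair code. Its cores lie inside the islands, and its window $W$ is at distance at least 3 from every hole. By (F1), every unit vector $\phi$ as above is a purification of $\rho_W$.

Fix one purification, and apply the part of $V$ inside $W$, with or without first applying $S$. Consider the two marginals on everything except the system qubits of $W$. Up to an isometry on the purifying system, they are partial traces of $\sigma_0$ and $\sigma_1$. By Eq. (2) and the Fuchs–van de Graaf inequalities, their fidelity is at least $1-2\epsilon_0$.

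Uhlmann's theorem gives a unitary $\hat S$ on the system qubits of $W$ that takes the first vector to within $2\sqrt{\epsilon_0}$ of the second. All purifications are related by isometries outside $W$, so the same $\hat S$ works for every $\phi$. The two end pieces lie in the islands, where $V$ is the identity. Multiplying $\hat S$ by them gives $\hat Z_\lambda$.

### C. The constant-depth circuit

The circuit $\mathcal R_0$ has three steps.

*Step 1.* Apply the channel of Theorem 2 around every hole, and apply $\mathcal D$ to all qubits outside these squares.

*Step 2.* Prepare a fresh copy of the lattice in $|0\rangle^{\otimes N}$. Measure the stars that are not holes, and move each defect to a nearest star hole with a $Z$ string. Marking the fresh copy by primes, this prepares exactly the state of $\mathcal H'$ with all $Z'_\lambda=1$.

*Step 3.* Apply the gates
$$\frac{1+X'_\lambda}2+\frac{1-X'_\lambda}2\,\hat Z_\lambda\quad\text{for all }\lambda,\qquad\text{then}\qquad\frac{1+Z'_\lambda}2+\frac{1-Z'_\lambda}2\,\hat X_\lambda\quad\text{for all }\lambda.\tag{S4}$$
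Output the fresh copy.

Each gate in Eq. (S4) has diameter at most $2b$ and overlaps a bounded number of others. The gates can therefore be arranged in a bounded number of layers with disjoint supports. So $\mathcal R_0$ has range $\ell_0=C_1b$, with $C_1\ge1$ absolute. All its gates have size independent of $L$, so it is a geometrically local circuit of constant depth.

### D. Error analysis

We compare $\Phi=\mathcal R_0\bigotimes_i\mathcal E_i$ with an ideal circuit, reached by three rounds of replacements:

1. Replace each $\mathcal E_i$ by $\mathcal E$.
2. Around each hole, replace $\mathcal N\mathcal E_\Lambda$ by $\mathcal E'_{\Lambda\setminus D}$.
3. Replace $\hat Z_\lambda,\hat X_\lambda$ by $VZ_\lambda V^\dagger,VX_\lambda V^\dagger$.

In round 3, $V$ is extended to a product of on-site unitaries, and the new gates may act on the environment. They serve only for comparison. No replacement involves new sites, so all intermediate circuits have range $\ell_0$.

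In the ideal circuit, the two gates in Eq. (S4) are a CNOT from the old qubit $\lambda$ to the fresh one, followed by the reverse CNOT. The fresh qubit starts in $|0\rangle$, so they transfer the state. The ideal circuit is thus the identity on $\mathcal H$, and in particular on the code space.

*Every intermediate circuit is good.* Take a circuit part-way through any round, and consider the probability of a defect in $\Lambda(z,\ell_0)$. Make the remaining replacements one at a time, taking the gates of round 3 in temporal order. A replacement outside the backward light cone of these checks does not change the probability. Inside the cone there are:

- $O(\ell_0^2)$ replacements of the first kind, each changing it by at most $\delta$.
- $O(1)$ replacements of the second kind, each changing it by at most $\epsilon_0$. Equation (5) applies because the squares are disjoint and all later gates still act only on the system.
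- $O(1)$ replacements of the third kind, each changing it by at most $4\sqrt{\epsilon_0}$. Equation (S3) applies because everything earlier is ideal, so the state entering the gate has the form $V\phi$.

The ideal circuit produces no defects. The probability is therefore at most $C_2(\ell_0^2\delta+\sqrt{\epsilon_0})$, with $C_2$ absolute. Fix $\epsilon_0\le\epsilon_*/2$ such that $C_2\sqrt{\epsilon_0}\le\epsilon_*/2$, and set $\delta=\epsilon_*/(2C_2\ell_0^2)$. Then every intermediate circuit is $(\ell_0,\epsilon_*)$-good.

*The logical state is preserved.* Divide the torus into 16 squares of side $L/4$. Perform each round in 16 batches, according to the square that contains the centre of the element being replaced. This joins $\Phi$ to the ideal circuit in 48 steps. Since $\ell_0\le L/200$, consecutive outputs agree outside a square of side $L/3$. Cleaning leaves the ideal output unchanged, so Lemma 3 gives
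$$\|\Phi_k\rho-\rho\|_1\le384\,L\sqrt{\zeta_k}.$$

Choose $\ell_*\ge\ell_0$ large enough that the coarse grid exists for all $L\ge200\ell_*$. Given $\ell$, let $k$ be the largest integer with $\ell_k\le\ell$. Then $2^k\ge\frac12(\ell/\ell_0)^\alpha$, which gives Eq. (4). Each cleaning step inspects a region of radius $O(\ell)$ around each site, so the classical running time is $L^2\,\mathrm{poly}(\ell)$. ∎

## V. PROOF OF THEOREM 1: FROM LOCAL TO OPTIMAL RECOVERY

We prove (iii)⇒(ii). Let $\mathcal R$ satisfy (iii) at size $L_0$, and put $\ell_0=L_0/100$. Let $\tilde{\mathcal E}$ be any qubit channel with $\|\tilde{\mathcal E}-\mathcal E\|_\diamond\le\epsilon_0/L_0^2$. With this noise, the probability of any defect after $\mathcal R$ is at most $2\epsilon_0\le\epsilon_*$.

Drop all gates that lie in no backward light cone of an output. The remaining gates have diameter at most $2\ell_0$, so the circuit extends periodically to any torus whose side is a multiple of $L_0$. By (F1), defect probabilities in squares $\Lambda(z,\ell_0)$ are unchanged. Hence $\Phi=\mathcal R\tilde{\mathcal E}^{\otimes N}$ is $(\ell_0,\epsilon_*)$-good on arbitrarily large tori.

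Fix $j\ge1$, $w=\lceil1000\ell_j\rceil$ and any $r\ge4w$. Consider any of the four pair codes, on a torus much larger than its window. We show that $\|\sigma_0-\sigma_1\|_1$ is small for large $j$, uniformly in $r$.

### A. A recovery whose range shrinks near the anyons

For a qubit $i\in W$, let $d(i)$ be its distance from $\{x,y\}$. Let $k(i)$ be the largest $k\ge j$ with $100\ell_k\le d(i)$, or $j$ if there is none. Put $K=\max_ik(i)$.

Define $\Phi_*$ by applying $\Phi$, measuring the checks, and applying $c_{k(i)}(i)$ to each $i\in W$. By (P1), the backward light cone of $i$ has radius at most
$$\ell_{k(i)}\le\max\{\ell_j,\ d(i)/100\}.\tag{S5}$$

Consider the event that, for every $j\le k\le K$, the set $s_k$ has no defect within $3000\ell_k$ of $\{x,y\}$. By Eq. (S2), it fails with probability at most
$$\eta=2\cdot3000^2\sum_{k\ge j}\zeta_k.$$
We have $d(i)<2000\ell_{k(i)}$. On this event, (P2) therefore gives $c_{k(i)}(i)=c_K(i)$ throughout $W$, and $s_K$ has no defect in $W$. So the output of $\Phi_*$ satisfies all checks supported in $W$ with probability at least $1-\eta$.

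Dilate $\Phi_*$ as $UV$, where $V$ is the product of on-site noise unitaries and $U$ does not touch their ancillas. Let $\Psi$ be the code state $\psi$ together with all ancillas in $|0\rangle$. For an output operator $A$, write $\tilde A=V^\dagger U^\dagger AUV$. If $A$ is a product of checks supported in $W$, then
$$\|\tilde A\Psi-\Psi\|\le2\sqrt\eta.\tag{S6}$$

### B. Pulled-back strings create only endpoint charges

There are four charges $\beta\in\{1,e,m,em\}$, given by the parities of star and plaquette defects. For each, choose Pauli strings $S_\beta^\pm$ with common endpoints, lying within distance 2 of the polygonal lines from $x$ through $(r/2,\pm r/8)$ to $y$. Fix their phases so that $S_\beta^-$ equals $S_\beta^+$ times a product of checks supported in $W$. By Eq. (S6),
$$\|\tilde S_\beta^+\Psi-\tilde S_\beta^-\Psi\|\le2\sqrt\eta.\tag{S7}$$

The lines have slope $\pm1/4$. By Eq. (S5), both light cones lie in $W$. Outside $\Lambda(x,w/8)\cup\Lambda(y,w/8)$, the cone of $S^+_\beta$ lies at height above 1, and that of $S^-_\beta$ at height below $-1$.

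The vector $\Psi$ is fixed by commuting projectors, one for each check and one for each ancilla. Let $\Pi$ be the product of those located outside
$$C=\Lambda(x,w/4)\cup\Lambda(y,w/4).$$
Each factor misses at least one of the two cones. We can thus write $\Pi=\Pi_+\Pi_-$, where $\Pi_\pm$ fixes $\tilde S_\beta^\pm\Psi$. By Eq. (S7),
$$\|(1-\Pi)\tilde S_\beta^+\Psi\|=\|(1-\Pi_-)\tilde S_\beta^+\Psi\|\le2\sqrt\eta.\tag{S8}$$

For each charge $a$, let $S_a$ be a straight string joining the immediate neighbourhoods of $x$ and $y$. Take $S_a=S$ for the charge of the pair code.

Expand $\tilde S_\beta^+$ in Pauli operators on $W$, with coefficients acting on ancillas. The projector $\Pi$ keeps only terms whose defects lie in $C$, and it sets the ancillas outside $C$ to $|0\rangle$. By (F1), each surviving Pauli operator acts on $\psi$ as some $S_a$ times an operator in $C$. Therefore
$$\Pi\tilde S_\beta^+\Psi=\sum_aO_{\beta a}S_a\Psi,\tag{S9}$$
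where $O_{\beta a}$ acts on the qubits and ancillas in $C$.

Let $Y$ consist of all qubits and ancillas farther than $w/3$ from $\{x,y\}$, and let $\tau_a$ be the marginal of $S_a\Psi$ on $Y$. The two loops measuring the charge in $\Lambda(x,0.3w)$ commute with all operators on $C$ and on $Y$. They distinguish the terms of Eq. (S9), so cross terms vanish on $Y$. By (F2), the diagonal term $a$ has marginal proportional to $\tau_a$. With Eq. (S8), this gives probability distributions $q(\cdot|\beta)$ such that
$$\big(\tilde S_\beta^+\Psi\big)_Y=\sum_aq(a|\beta)\,\tau_a+O(\sqrt\eta)\tag{S10}$$
in trace norm, with an absolute constant.

### C. Every charge is obtained

Take the two output loops measuring the charge in $\Lambda(x,w/2)$, and pull them back. By Eq. (S5), they define a four-outcome measurement on $Y$.

On $\Psi$, it gives the trivial charge with probability at least $1-\eta$. Pulling back preserves commutation relations, so on $\tilde S_\beta^+\Psi$ it gives $\beta$ with probability at least $1-\eta$. Let $P(\beta|a)$ be its outcome distribution in $\tau_a$. By Eq. (S10),
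$$\sum_aq(a|\beta)P(\beta|a)\ge1-\eta',\qquad\eta'=O(\sqrt\eta).$$

Take $j$ large enough that $\eta'<1/2$. For each $\beta$ there is $a(\beta)$ with $P(\beta|a(\beta))\ge1-\eta'$. Different $\beta$ must have different $a(\beta)$, so $\beta\mapsto a(\beta)$ is a permutation of the four charges. It follows that $P(\beta|a)\le\eta'$ for $a\ne a(\beta)$, and hence $q(a(\beta)|\beta)\ge1-2\eta'$.

Choose $\beta$ so that $a(\beta)$ is the charge of the pair code. Equation (S10) then gives
$$\big\|\big(\tilde S_\beta^+\Psi\big)_Y-(S\Psi)_Y\big\|_1=O(\sqrt\eta).\tag{S11}$$

### D. The environment does not see the pair

Let $V_W$ be the part of $V$ inside $W$. Consider the channel that applies $V_W$ and keeps only two things: the noise ancillas of $W$ outside the cores, and the qubits outside $W$. Its output depends only on the marginal on $Y$. It sends $\Psi$ to $\sigma_0$ and $S\Psi$ to $\sigma_1$.

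Since the light cone of $S_\beta^+$ lies in $W$,
$$V_W\tilde S_\beta^+\Psi=\big(U^\dagger S_\beta^+U\big)V_W\Psi.$$
The unitary in brackets acts only on system qubits of $W$ and on recovery ancillas, all of which are discarded. The channel therefore sends $\tilde S_\beta^+\Psi$ to $\sigma_0$ exactly.

By Eq. (S11), $\|\sigma_0-\sigma_1\|_1=O(\sqrt\eta)$ for all $r\ge4w$. Letting $j\to\infty$ sends $w\to\infty$ and $\eta\to0$. Hence $\Theta(\tilde{\mathcal E})=0$ for every $\tilde{\mathcal E}$ in the stated neighbourhood. ∎
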